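\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\Var}{Var}

\title{\bf\large GAUSSIAN APPROXIMATION FOR DEEP NEURAL NETWORKS\\
WITH GENERAL WEIGHTS, UNIFORMLY IN DEPTH}
\author{Claude}
\date{Autonomous unpublished manuscript}

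\begin{document}
\maketitle

\begin{abstract}
We bound the Wasserstein distance between the finite-dimensional distributions of a random fully connected network and those of its Gaussian limit by a quantity that does not depend on the depth. Assume Gaussian biases, weights with ten moments, a Lipschitz activation with a stable variance recursion, and hidden widths at least $n$. In the ordered phase and at the edge of chaos the distance is $O(n^{-1/4})$ at every depth, although the limiting covariance degenerates. The exponent $1/4$ is optimal. For smooth activations and weights with all moments, we determine when it occurs: exactly at the edge of chaos, when an explicit multiple of the third moment of the weights is nonzero. In that case we find the asymptotics of the distance at depth of order $\sqrt n$. In all other cases the rate is $n^{-1/2+\eps}$, up to any polynomial depth in the chaotic phase and at every depth otherwise.
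\end{abstract}

\section{Introduction}

A fully connected network with $L$ layers, widths $n_0,\dots,n_L$ and activation $\sigma:\R\to\R$ is the map $F^{(L)}:\R^{n_0}\to\R^{n_L}$ given by
\begin{equation}\label{eq:net}
F^{(1)}(x)=W^{(0)}x+b^{(0)},\qquad
F^{(\ell+1)}(x)=W^{(\ell)}\sigma\bigl(F^{(\ell)}(x)\bigr)+b^{(\ell)},
\end{equation}
where $W^{(\ell)}\in\R^{n_{\ell+1}\times n_\ell}$ and $\sigma$ acts on each coordinate. At initialization all parameters are independent. The biases are $\cN(0,c_b)$ with $c_b>0$, and the variables $\sqrt{n_\ell}\,W^{(\ell)}_{ij}$ are copies of a variable $w$ with mean $0$ and variance $1$. (The customary variance factor $c_w$ can be absorbed into $\sigma$ and the inputs.) When $L$ is fixed and the hidden widths grow, $F^{(L)}$ converges to a Gaussian process \citep{neal,lee,matthews}, and the limit does not depend on the law of the weights beyond the first layer \citep{hanin23}. We ask how deep the network can be before this description fails.

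\begin{table}[t]
\centering\small
\begin{tabular}{|l|c|c|c|c|}\hline
Source & Weights & Activation & Rate & Uniform in $L$\\\hline
\citet{bt} & Gaussian & Lipschitz & $n^{-1/2}$ & no\\
\citet{trevisan} & Gaussian & Lipschitz & $n^{-1}$ (full rank) & no\\
\citet{br} & general & Lipschitz & $n^{-6^{1-L}+\eps}$ & no\\
\citet{celli} & general & Lipschitz & $n^{-1/2}$ & no\\
\citet{gkr} & general & smooth & $n^{-1/4}$ (full rank) & no\\\hline
Theorem~\ref{thm:main} & general & Lipschitz & $n^{-1/4}$, optimal & yes\\
Theorem~\ref{thm:sharp}(i), $\mu\le1$ & $\E w^3=0$ suffices & smooth & $n^{-1/2+\eps}$ & yes\\\hline
\end{tabular}
\caption{Rates for finite-dimensional distributions at hidden width $n$. The metrics and hypotheses differ from row to row. The last two rows assume \eqref{eq:S} and $\mu\le1$, with $\mu$ as in \eqref{eq:mu}.}
\label{tab}
\end{table}

Table~\ref{tab} lists some known rates. For Gaussian weights and fixed depth the theory is well developed; see also \citet{favaro} and \citet{cp}. For general weights, \citet{br} bound the Wasserstein distance with no assumption on the limiting covariance. Their exponent decays geometrically in $L$, and they point out that a degenerate covariance might make the true rate slower than the classical one. \citet{celli} obtains the rate $n^{-1/2}$ in several metrics, with explicit constants that grow with the depth. \citet{gkr} treat the Wasserstein-$2$ distance at fixed depth, assuming invertible covariances.

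A separate literature studies large depth. At infinite width there are ordered and chaotic phases, separated by the \emph{edge of chaos}, where very deep networks are usually initialized \citep{poole,schoenholz,hdr}. At criticality, finite-width corrections are governed by $L/n$ \citep{hanin24}, and suitably scaled networks have non-Gaussian limits when this ratio stays positive \citep{hn,lnr}. A finite-width shift of the edge of chaos is studied by \citet{caesar}. The estimates uniform in depth that we know of concern Gaussian weights and other architectures: scaled residual networks \citep{hy}, and batch normalization under an ergodicity hypothesis \citep{jdb}.

There are two obstacles to such an estimate for \eqref{eq:net}. At the edge of chaos the covariance recursion is not a strict contraction, so errors from different layers can accumulate. Also, the limiting covariance tends to a matrix of rank one, so bounds involving its smallest eigenvalue are of no use.

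\subsection{Main results}

Fix inputs $\chi=(x_1,\dots,x_s)$ and view $F^{(L)}(\chi)$ as an $n_L\times s$ matrix. We write $|\cdot|$ for the Euclidean norm of a vector or matrix, and $\dd_1\le\dd_2$ for the corresponding Wasserstein distances. For a random vector $X\in\R^s$ put $\cT[X]=c_b\one\one^\top+\E[\sigma(X)\sigma(X)^\top]$, and write $\cT K$ when $X\sim\cN(0,K)$. The Gaussian limit $G^{(L)}(\chi)$ has independent $\cN(0,K_{L-1})$ rows, where
\[
K_1=\cT\bigl[F^{(1)}_1(\chi)\bigr],\qquad K_{\ell+1}=\cT K_\ell .
\]
The diagonal entries evolve by $V(q)=c_b+\E\sigma(\sqrt q Z)^2$, where $Z$ is standard normal. We assume that this recursion is stable: there are $q_*\ge c_b$ and $\lambda<1$ such that
\begin{equation}\label{eq:S}
|V(q)-q_*|\le\lambda|q-q_*|\qquad\text{for all }q\ge c_b .
\end{equation}
Write $\av f=\E f(\sqrt{q_*}Z)$ and
\begin{equation}\label{eq:mu}
\mu=\av{\sigma'^2}.
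\end{equation}
The ordered phase is $\mu<1$, the edge of chaos is $\mu=1$, and the chaotic phase is $\mu>1$.

\begin{theorem}\label{thm:main}
Let $\sigma$ be nonconstant and Lipschitz, and assume \eqref{eq:S}, $\mu\le1$ and $\E w^{10}<\infty$. There is a constant $\mathtt C$, depending only on $\sigma$, $c_b$, $\E w^{10}$ and $\max_a|x_a|^2/n_0$, such that for every $L\ge2$ and all widths with $n:=\min(n_1,\dots,n_{L-1})\ge\mathtt C$,
\[
\dd_2\bigl(F^{(L)}(\chi),G^{(L)}(\chi)\bigr)\le \mathtt C\,s^{3/2}\,n_L^{1/2}\,n^{-1/4}.
\]
\end{theorem}

Thus no relation between depth and width is needed. The next theorem shows that the exponent cannot be improved, and says when it is attained. For smooth $\sigma$, let $\kappa=\E w^3$, $\beta=\frac14\av{\sigma''^2}$ and
\begin{equation}\label{eq:Gamma}
\Gamma=\kappa\left\{\av{\sigma\sigma'^2}\av{(\sigma'^2)'}
+\frac{\av{\sigma^3}}6\left(\av{(\sigma'^2)'''}
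+\frac{\av{(\sigma'^2)''}\av{(\sigma^2)'''}}{2(1-V'(q_*))}\right)\right\}.
\end{equation}
Call $\chi$ \emph{separated} if no two of the variables $\sigma(F^{(1)}_1(x_a))$ are almost surely equal. This costs no generality, since two inputs violating the condition give identical columns of $F^{(L)}(\chi)$ and of $G^{(L)}(\chi)$.

\begin{theorem}\label{thm:sharp}
Let $\sigma$ be nonconstant and smooth, with bounded derivatives of every positive order. Assume \eqref{eq:S} and that $w$ has all moments. Fix $n_L$ and a separated $\chi$ with $s\ge2$, and let all hidden widths equal $n\to\infty$.
\begin{enumerate}
\item[(i)] If $\mu<1$, or if $\mu=1$ and $\Gamma=0$, then for every $\eps>0$,
\[
\sup_{L\ge2}\dd_2\bigl(F^{(L)}(\chi),G^{(L)}(\chi)\bigr)=O(n^{-1/2+\eps}).
\]
If $\mu>1$, the same holds for the supremum over $2\le L\le n^A$, for any fixed $A$.
\item[(ii)] If $\mu=1$ and $\Gamma\ne0$, and $L/\sqrt n\to\alpha\in(0,\infty)$, then
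\[
n^{1/4}\,\dd_1\bigl(F^{(L)}(\chi),G^{(L)}(\chi)\bigr)\longrightarrow
\frac{\E|\mathbf Z|}{\sqrt{2\beta}}
\left|\sqrt{\frac{\Gamma}{1-e^{-\Gamma\alpha}}}-\frac1{\sqrt\alpha}\right|>0,
\]
where $\mathbf Z$ is standard normal in dimension $(s-1)n_L$. In particular, the suprema over $L$ of both $\dd_1$ and $\dd_2$ are of exact order $n^{-1/4}$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:ex}
Suppose that $V$ is nondecreasing and that $(V(q)-V(0))/q$ is nonincreasing with limit below $1$. Then \eqref{eq:S} holds with $\lambda=1-V(0)/q_*$. This covers all multiples of tanh, erf, hard tanh and the logistic function. It also covers $\sqrt{c_w}$ times ReLU or ELU for $c_w<2$.

We have $\Gamma=0$ whenever $\kappa=0$ or $\sigma$ is odd. For an example of (ii), take $\sigma(z)=\sqrt{c_w}/(1+e^{-z})$. Here $\mu$ is continuous in $c_w$ and tends to $0$ as $c_w\to0$. It tends to $\infty$ as $c_w\to\infty$, because $q_*\le c_b+c_w$. So some $c_w$ is critical. The functions $\sigma'$ and $\sigma'^2$ are even and strictly decreasing in $|z|$. Hence only the last term of \eqref{eq:Gamma} survives, and both $\av{(\sigma'^2)''}$ and $\av{(\sigma^2)'''}=\sqrt{c_w}\av{\sigma'''}$ are negative. Thus $\Gamma$ is a positive multiple of $\kappa$.
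\end{remark}

\begin{remark}
Part (ii) is a slowdown of the kind anticipated by \citet{br}, although it appears only as the depth grows. The covariance itself is accurate to order $n^{-1/2}$ at every depth (Lemma~\ref{lem:cov}). But skewness acts as if $\mu$ were $1+\Gamma n^{-1/2}$. By depth $\sqrt n$ this has changed the small eigenvalues of the covariance by a constant factor. Those eigenvalues are then of order $n^{-1/2}$, and the Wasserstein distance sees their square roots. We claim no lower bound in part (i).
\end{remark}

\begin{remark}
Some restriction on $L$ is necessary when $\mu>1$. If $w$ has an atom at $0$ and $n$ is fixed, then some weight matrix eventually vanishes, after which all inputs give the same output. In contrast, $K_\ell$ has an invertible limit; see Section~\ref{sec:off}.
\end{remark}

The stability condition cannot be dropped either. The standard initialization of a ReLU network has $V(q)=q$. For symmetric weights, \citet{hn} show that its norm behaves universally at depths proportional to $n$. For skewed weights, universality fails much earlier.

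\begin{proposition}\label{prop:relu}
Let $c_b=0$ and $\sigma(z)=\sqrt2\max(z,0)$, let $w$ have all moments, and let all hidden widths equal $n$. Take a single input $x\neq0$, so that $G^{(L)}_1(x)\sim\cN(0,K_1)$ for all $L\ge 2$. If $L/\sqrt n\to\alpha\in[0,\infty)$, then
\[
F^{(L)}_1(x)\ \xrightarrow{\ d\ }\ \cN\Bigl(0,\,K_1\exp\Bigl\{\frac{4\sqrt2}{3\pi}\kappa\alpha\Bigr\}\Bigr).
\]
\end{proposition}

As in \citet{bt} and \citet{br}, we condition on the previous layer and follow the conditional covariance. The new point is to measure the error made in one layer \emph{relative to} the squared distance $D$ between two inputs in that layer. This error is of order $Dn^{-1/2}$. At the edge of chaos the covariance map contracts by a factor $1-cD$. The two effects weaken together as $D\to0$, and the accumulated error stays of order $n^{-1/2}$. Theorem~\ref{thm:sharp} comes from identifying the leading term of the relative error.

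\section{The proof}

Until Section~\ref{sec:relu}, $\sigma$ is nonconstant and Lipschitz, \eqref{eq:S} holds with $\lambda\ge1/2$, and $n$ is large. The constants $c,C>0$ never depend on the layer or the hidden widths. In Sections~\ref{sec:one}--\ref{sec:acc} they depend only on $\sigma$, $c_b$, $\max_a|x_a|^2/n_0$ and the moment of $w$ in use. We write $\|\cdot\|_r$ for the $L^r$ norm and $|h|_4=(\sum_jh_j^4)^{1/4}$.

Put $h_0(x)=n_0^{-1/2}x$ and $h_\ell(x)=n_\ell^{-1/2}\sigma(F^{(\ell)}(x))$, and let
\[
\bh_{\ell,j}=(h_{\ell,j}(x_a))_{a\le s},\qquad
\Sigma_\ell=c_b\one\one^\top+\sum_j\bh_{\ell,j}\bh_{\ell,j}^\top,\qquad
M_\ell=\max_j|\bh_{\ell,j}|.
\]
Let $\E_\ell$ be expectation given the parameters that determine $F^{(1)},\dots,F^{(\ell)}$. Under $\E_\ell$ the rows of $F^{(\ell+1)}(\chi)$ are independent copies of $b\one+\sum_jw_j\bh_{\ell,j}$, where $b\sim\cN(0,c_b)$. By Lemma~\ref{lem:clt} below, this vector is within $CsM_\ell$ of $\cN(0,\Sigma_\ell)$ in $\dd_2$. Set $\dd_B(A,B)=\dd_2(\cN(0,A),\cN(0,B))$. Coupling the rows conditionally gives
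\begin{equation}\label{eq:reduce}
\dd_2\bigl(F^{(L)}(\chi),G^{(L)}(\chi)\bigr)
\le n_L^{1/2}\bigl(Cs\|M_{L-1}\|_2+\|\dd_B(\Sigma_{L-1},K_{L-1})\|_2\bigr).
\end{equation}

Both $\Sigma_\ell$ and $K_\ell$ belong to the convex set $\cK=\{A:A\succeq c_b\one\one^\top\}$. Most of the argument concerns one pair $x,x'$ of inputs. We describe the corresponding $2\times2$ block of $A\in\cK$ by its diagonal entries $q,q'$ and by $D=q+q'-2A_{xx'}$. In these coordinates $\cT$ is the map
\[
(q,q',D)\mapsto\bigl(V(q),V(q'),\Psi(A)\bigr),\qquad
\Psi(A)=\E\bigl(\sigma(N_{x'})-\sigma(N_x)\bigr)^2,\quad N\sim\cN(0,A).
\]
We write $q_\ell,q'_\ell,D_\ell$ for the coordinates of $\Sigma_\ell$, and add bars for those of $K_\ell$. With $h_\ell=h_\ell(x)$ and $h'_\ell=h_\ell(x')$ we have $D_\ell=|h'_\ell-h_\ell|^2$. If $D_\ell=0$, then $D_{\ell+1}=0$.

An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-A})$ for every $A$, uniformly in the layer indices. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le n^\eps Y$ w.o.p.\ for every $\eps>0$. We only ever intersect polynomially many such events.

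\subsection{Error in a single layer}\label{sec:one}

\begin{lemma}\label{lem:one}
Let $r\ge5$ and $\E|w|^{2r}<\infty$. For all $\ell\ge1$ we have $\|q_\ell\|_r\le C$ and
\begin{equation}\label{eq:var}
\bigl\||h_\ell|_4^2\bigr\|_r+\|q_{\ell+1}-V(q_\ell)\|_r+\|q_\ell-\bar q_\ell\|_r+\|D_1-\bar D_1\|_r\le Cn^{-1/2}.
\end{equation}
Moreover, there are random variables $\zeta_\ell$ such that
\begin{equation}\label{eq:rel}
|D_{\ell+1}-\Psi(\Sigma_\ell)|\le(D_\ell+D_{\ell-1})\zeta_\ell,\qquad\|\zeta_\ell\|_{2r/3}\le Cn^{-1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\ell\ge0$. By the Marcinkiewicz--Zygmund inequality, under $\E_\ell$ the $L^{2r}$ norm of $\sigma(F_i^{(\ell+1)}(x))$ is at most $C\sqrt{q_\ell}$, and that of $\sigma(F_i^{(\ell+1)}(x'))-\sigma(F_i^{(\ell+1)}(x))$ is at most $C\sqrt{D_\ell}$. Averaging over the independent rows shows that the conditional $L^r$ norms of
\begin{equation}\label{eq:fluct}
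\frac{q_{\ell+1}-\E_\ell q_{\ell+1}}{q_\ell},\quad
\frac{|h_{\ell+1}|_4^2}{q_\ell},\quad
\frac{D_{\ell+1}-\E_\ell D_{\ell+1}}{D_\ell},\quad
\frac{|h'_{\ell+1}-h_{\ell+1}|_4^2}{D_\ell}
\end{equation}
are at most $Cn^{-1/2}$, where $0/0=0$. Since $K_1=\E\Sigma_1$, this bounds $q_1-\bar q_1$ and $D_1-\bar D_1$.

By Lemma~\ref{lem:clt}, $b+\sum_jw_jh_{\ell,j}$ is conditionally within $C|h_\ell|_4^2/\sqrt{q_\ell}$ of $\cN(0,q_\ell)$ in $\dd_2$. Cauchy--Schwarz then gives $|\E_\ell q_{\ell+1}-V(q_\ell)|\le C|h_\ell|_4^2$. Thus, for $\ell\ge1$,
\[
\|q_{\ell+1}-V(q_\ell)\|_r\le Cn^{-1/2}(\|q_\ell\|_r+\|q_{\ell-1}\|_r).
\]
For large $n$, this and \eqref{eq:S} give $\sup_\ell\|q_\ell\|_r\le C$ by induction. The bounds on the first two terms of \eqref{eq:var} follow.

Differentiating the Gaussian density shows that $V'$ and $V''$ are bounded on $[c_b,\infty)$, and \eqref{eq:S} gives $|V'(q_*)|\le\lambda$. Put $\delta=|\bar q_\ell-q_*|\le C\lambda^\ell$ and $u=|q_\ell-\bar q_\ell|$. Taylor's theorem and \eqref{eq:S} give the two bounds in
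\[
|V(q_\ell)-V(\bar q_\ell)|\le\lambda u+\min\{C\delta u+Cu^2,\,2\delta\}\le(\lambda+C\lambda^{\ell/2})u.
\]
Iterating this completes the proof of \eqref{eq:var}.

For \eqref{eq:rel}, drop the index $\ell$, assume $D>0$, and let $v=(h'-h)/\sqrt D$. Split the bias into independent $\cN(0,c_b/2)$ variables $b'$ and $b''$. Then $\E_\ell D_{\ell+1}=D\,\E_\ell\phi(y,u)$, where
\[
(y,u)=\Bigl(b'+\sum_jw_jh_j,\ \sum_jw_jv_j\Bigr),\qquad
\phi(y,u)=\frac1D\,\E_{b''}\bigl(\sigma(y+b''+\sqrt Du)-\sigma(y+b'')\bigr)^2 .
\]
We have $|\partial_u\phi|\le C|u|$, and differentiating the density of $b''$ gives $|\partial_y\phi|\le Cu^2$. The covariance of $(y,u)$ has determinant at least $c_b/2$ and trace at most $Cq$, so its inverse has norm at most $Cq$. Lemma~\ref{lem:clt} therefore couples $(y,u)$ with a Gaussian $(\tilde y,\tilde u)$ of the same covariance at $L^2$ distance at most $C\sqrt q(|h|_4^2+|v|_4^2)$. Since
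\[
|\phi(y,u)-\phi(\tilde y,\tilde u)|\le C(|u|+|\tilde u|)|u-\tilde u|+C\tilde u^2|y-\tilde y|,
\]
we obtain
\[
|\E_\ell D_{\ell+1}-\Psi(\Sigma_\ell)|\le C\sqrt{q_\ell}\,\bigl(D_\ell|h_\ell|_4^2+|h'_\ell-h_\ell|_4^2\bigr).
\]
Now \eqref{eq:rel} follows from \eqref{eq:var}, \eqref{eq:fluct} and H\"older's inequality.
\end{proof}

\subsection{The covariance map near a singular matrix}

\begin{lemma}\label{lem:map}
Let $\eta=|q-q_*|+|q'-q_*|$. The function $\Psi$ is continuous on $\cK$ and vanishes where $D=0$. Where $D>0$ it is smooth and positive, and
\[
|\partial_q\Psi|+|\partial_{q'}\Psi|\le C(D+\eta),\qquad|\partial_D\Psi|\le C,\qquad\Psi\ge cD-C\eta .
\]
If $\mu\le1$, then also $|\partial_D\Psi|\le1-cD+C\eta$.
\end{lemma}

\begin{proof}
The first assertion is clear. A null vector of the $2\times2$ block must be orthogonal to $\one$, so the block is invertible when $D>0$. This gives smoothness. Let $\tau=\sqrt q$ and $\tau'=\sqrt{q'}$, and let $\rho\in(-1,1)$ be the correlation. The definition of $D$ and membership in $\cK$ give
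\begin{equation}\label{eq:rho}
D=(\tau-\tau')^2+2\tau\tau'(1-\rho),\qquad\tau\tau'(1+\rho)\ge2c_b .
\end{equation}
It follows that
\begin{equation}\label{eq:gap}
1-|\rho|\ge cD-C\eta .
\end{equation}
Indeed, use \eqref{eq:rho} if $\eta\le1$, and $D\le2(q+q')\le C\eta$ otherwise.

Let $Z,Z'$ be standard normal with correlation $\rho$. Let $a_k,a_k'$ be the coefficients of $\sigma(\tau\,\cdot)$ and $\sigma(\tau'\cdot)$ in the orthonormal Hermite basis. With $\psi(\tau)=\E(\sigma(\tau Z)-\sigma(\tau Z'))^2$,
\begin{equation}\label{eq:herm}
\Psi=\sum_{k\ge0}\bigl(a_k^2+a_k'^2-2a_ka_k'\rho^k\bigr)
=\frac{\psi(\tau)+\psi(\tau')}2+\sum_{k\ge0}(a_k-a_k')^2\rho^k .
\end{equation}
The first expression is at least $(1-|\rho|)\Var\sigma(\tau Z)$. This proves positivity and, by \eqref{eq:gap}, the lower bound when $\eta\le1$. For $\eta>1$ the lower bound is trivial.

Gaussian integration by parts gives $\partial_D\Psi=\E[\sigma'(\tau Z)\sigma'(\tau'Z')]$, which is bounded. Expanding this in Hermite polynomials and separating the constant term,
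\begin{align*}
|\partial_D\Psi|&\le|\rho|\,\|\sigma'(\tau Z)\|_2\|\sigma'(\tau'Z)\|_2+(1-|\rho|)\,|\E\sigma'(\tau Z)\,\E\sigma'(\tau'Z)|\\
&\le|\rho|\mu+(1-|\rho|)\av{\sigma'}^2+C\eta .
\end{align*}
Here we used that $q\mapsto\E f(\sqrt qZ)$ is Lipschitz on $[c_b,\infty)$ for bounded $f$. If $\mu\le1$, then $\av{\sigma'}^2<1$, since otherwise $\sigma$ is affine with slope $\pm1$, contrary to \eqref{eq:S}. So \eqref{eq:gap} proves the last assertion.

Finally, differentiate \eqref{eq:herm} in $\tau$ with $\tau'$ and $\rho$ fixed. Differentiating the density of $(\tau Z,\tau Z')$ gives
\[
\psi'(\tau)=\tau^{-1}\E\bigl[(\sigma(\tau Z)-\sigma(\tau Z'))^2(Y-2)\bigr],
\]
where $Y$ is chi-squared with two degrees of freedom. Hence $|\psi'(\tau)|\le C\tau(1-\rho)\le CD$. The map $\tau\mapsto(a_k)_k$ is Lipschitz into $\ell^2$, so the last sum in \eqref{eq:herm} has derivative $O(|\tau-\tau'|)=O(\eta)$. Holding $D$ fixed instead of $\rho$ changes the derivative by $\partial_D\Psi\,\partial_\tau D$, which is $O(D+\eta)$ by \eqref{eq:rho}. As $\tau\ge\sqrt{c_b}$, this bounds $\partial_q\Psi$. The case of $q'$ is symmetric.
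\end{proof}

\subsection{Accumulation of errors}\label{sec:acc}

\begin{lemma}\label{lem:cov}
Let $\mu\le1$ and $\E w^{10}<\infty$. Then $K_\ell\to q_*\one\one^\top$, and every entry of $\Sigma_\ell-K_\ell$ has $L^1$ norm at most $Cn^{-1/2}$, for all $\ell\ge1$. If $w$ has all moments, then $\Sigma_\ell-K_\ell\prec n^{-1/2}$.
\end{lemma}

\begin{proof}
Integrate the bounds of Lemma~\ref{lem:map} along the segment from $q_*\one\one^\top$ to $K_\ell$. This gives $\bar D_{\ell+1}\le\bar D_\ell-c\bar D_\ell^2+C\lambda^\ell$. Hence $\sum_\ell\bar D_\ell^2<\infty$, which proves the first claim.

By \eqref{eq:var}, it remains to bound $e_\ell=|D_\ell-\bar D_\ell|$. Put $S_\ell=D_\ell+\bar D_\ell$ and $\delta_\ell=|q_\ell-\bar q_\ell|+|q'_\ell-\bar q'_\ell|$. On the segment from $K_\ell$ to $\Sigma_\ell$ we have $\eta\le C\lambda^\ell+\delta_\ell$, and the average of $D$ is $S_\ell/2$. Therefore
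\[
|\Psi(\Sigma_\ell)-\Psi(K_\ell)|\le(1-cS_\ell+C\lambda^\ell+C\delta_\ell)e_\ell+C(S_\ell+\lambda^\ell+\delta_\ell)\delta_\ell .
\]
To remove $D_{\ell-1}$ from \eqref{eq:rel}, use the lower bound on $\Psi$: for $\ell\ge2$,
\[
D_{\ell-1}\le C\bigl(D_\ell+\lambda^\ell+\delta_{\ell-1}+|D_\ell-\Psi(\Sigma_{\ell-1})|\bigr).
\]
For $\ell=1$ we simply have $D_0\le C\lambda$. Let
$\xi_\ell=\delta_\ell+\zeta_\ell+\delta_{\ell-1}+|D_\ell-\Psi(\Sigma_{\ell-1})|$, omitting the last two terms if $\ell=1$. Lemma~\ref{lem:one} and H\"older's inequality give $\|\xi_\ell\|_{2r/5}\le Cn^{-1/2}$. Since $e_\ell\le S_\ell$, we have shown that
\[
e_{\ell+1}\le(1-cS_\ell+C\lambda^\ell)e_\ell+C\xi_\ell(S_\ell+\lambda^\ell+\xi_\ell).
\]
Now $\frac12(\bar D_\ell+e_\ell)\le S_\ell\le2\bar D_\ell+e_\ell$, and $C\xi_\ell e_\ell$ is at most a small multiple of $e_\ell^2$ plus a large multiple of $\xi_\ell^2$. Thus
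\begin{equation}\label{eq:rec}
e_{\ell+1}\le(1+C\lambda^\ell)e_\ell-c(\bar D_\ell+e_\ell)e_\ell+C\xi_\ell(\bar D_\ell+\lambda^\ell+\xi_\ell).
\end{equation}

Consider any nonnegative sequence that satisfies \eqref{eq:rec} with all $\xi_\ell\le\xi\le1$. For a large constant $C_1$,
\begin{equation}\label{eq:alt}
e_{\ell+1}\le
\begin{cases}(1+C\lambda^\ell)e_\ell-ce_\ell^2&\text{if }e_\ell\ge C_1\xi,\\
C\xi&\text{otherwise.}\end{cases}
\end{equation}
Since $\prod_\ell(1+C\lambda^\ell)<\infty$, a sequence that is once $O(\xi)$ remains $O(\xi)$. Take $r=5$. By Jensen's inequality, $\E e_\ell$ is such a sequence with $\xi=Cn^{-1/2}$, and $\E e_1\le Cn^{-1/2}$. This proves the $L^1$ bound.

If $w$ has all moments, apply \eqref{eq:alt} pathwise, with $\xi=n^{-1/2+\eps}$, to the layers from $\max(1,\ell-n)$ to $\ell$. If this window starts at $1$, or if the sequence falls below $C_1\xi$ inside it, then $e_\ell\le C\xi$. Otherwise $\hat e_k=e_k/\prod_{j<k}(1+C\lambda^j)$ satisfies $1/\hat e_{k+1}\ge1/\hat e_k+c$ for $n$ steps, and so $e_\ell\le C/n$.
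\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:var}, $\E M_\ell^2\le\sum_a\E|h_\ell(x_a)|_4^2\le Csn^{-1/2}$. Also $\dd_B(A,B)^2\le|A^{1/2}-B^{1/2}|^2$. The inequality of \citet{ps} bounds this by the trace norm of $A-B$, which is at most the sum of the absolute values of the entries. Lemma~\ref{lem:cov} now gives $\E\,\dd_B(\Sigma_\ell,K_\ell)^2\le Cs^2n^{-1/2}$. Insert both bounds in \eqref{eq:reduce}.
\end{proof}

\subsection{The ordered and chaotic phases}\label{sec:off}

In this section and the next we assume the hypotheses of Theorem~\ref{thm:sharp}, and constants may depend on $\chi$. Now $\|M_\ell\|_2=O(n^{-1/2+\eps})$, so by \eqref{eq:reduce} part (i) amounts to
\begin{equation}\label{eq:goal}
\|\dd_B(\Sigma_\ell,K_\ell)\|_2=O(n^{-1/2+\eps}).
\end{equation}
Since $\Sigma_\ell$ has bounded moments, we may restrict to events that hold w.o.p.

For $A\in\cK$, let $SA$ be the Schur complement of $A_{11}$. This is the conditional covariance of the last $s-1$ coordinates of $\cN(0,A)$ given the first.

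\begin{lemma}\label{lem:bures}
Let $X,Y$ be random vectors on one probability space with $\E XX^\top=A$ and $\E YY^\top=B$.
\begin{enumerate}
\item[(a)] $\dd_B(A,B)\le\|X-Y\|_2$. If $B$ is invertible, then $\dd_B(A,B)\le|(A-B)B^{-1/2}|$.
\item[(b)] For $A,B$ in a bounded subset of $\cK$,
\[
\dd_B(A,B)\le\dd_B(SA,SB)+C|A-B|,\qquad
\dd_B(SA,SB)\le\|X-Y\|_2+C\|X_1-Y_1\|_2 .
\]
In particular $\dd_B(SA,SB)\le C\dd_B(A,B)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For the first bound, take a centered Gaussian pair with the same second moments as $(X,Y)$. For the second, let $H=B^{-1/2}AB^{-1/2}$, couple $B^{1/2}\mathbf Z$ with $B^{1/2}H^{1/2}\mathbf Z$ for a standard normal $\mathbf Z$, and use $(H^{1/2}-I)^2\preceq(H-I)^2$.

(b) Let $(U,\tilde U)$ be a jointly Gaussian optimal coupling of $\cN(0,SA)$ and $\cN(0,SB)$, independent of $Z$. The first bound follows from the coupling
\begin{equation}\label{eq:couple}
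z=A_{11}^{-1/2}A_{\cdot1}Z+(0,U),\qquad\tilde z=B_{11}^{-1/2}B_{\cdot1}Z+(0,\tilde U).
\end{equation}
For the second, let $\Pi_X$ be the projection in $L^2$ onto the orthogonal complement of $X_1$. Then $(\Pi_XX_a)_{a\ge2}$ has second moment matrix $SA$, and $\Pi_X-\Pi_Y$ has operator norm at most $C\|X_1-Y_1\|_2$. Apply (a).
\end{proof}

\begin{lemma}\label{lem:step}
Uniformly in $\ell\ge1$, the $L^2$ norms of $\dd_B(\Sigma_1,K_1)$ and $\dd_B(\Sigma_{\ell+1},\cT\Sigma_\ell)$ are $O(n^{-1/2+\eps})$. Consequently \eqref{eq:goal} holds for $\ell\le\ell_0$, for any fixed $\ell_0$.
\end{lemma}

\begin{proof}
Let $\ell\ge0$, $X=\sigma(F_1^{(\ell+1)}(\chi))$ and $B=\E_\ell\Sigma_{\ell+1}+I/n$. Then $\E_\ell X^\top B^{-1}X\le s$ and $B^{-1}\preceq nI$. By Lemma~\ref{lem:bures}(a) and independence of the rows,
\[
\E_\ell\,\dd_B(\Sigma_{\ell+1}+I/n,B)^2\le\frac1n\E_\ell\bigl[|X|^2X^\top B^{-1}X\bigr]
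\le sn^{-1+\eps}+\E_\ell\bigl[|X|^4;\,|X|^2>n^\eps\bigr].
\]
The last term has expectation $O(1/n)$. Removing $I/n$ from a matrix moves it by at most $\sqrt{s/n}$ in $\dd_B$. For $\ell\ge1$, Lemmas~\ref{lem:clt} and~\ref{lem:bures}(a) also give $\dd_B(\E_\ell\Sigma_{\ell+1},\cT\Sigma_\ell)\le CM_\ell$. This proves the first claim. The second follows by induction, as in \citet{bt}, since $\dd_B(\cT A,\cT B)\le\mathrm{Lip}(\sigma)\dd_B(A,B)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp} when $\mu<1$]
Put $d_\ell=\dd_B(S\Sigma_\ell,SK_\ell)$, and use \eqref{eq:couple} with $A=\Sigma_\ell$ and $B=K_\ell$ held fixed. With $z_*=\sqrt{q_*}Z$,
\[
|\sigma(z_a)-\sigma(\tilde z_a)|\le\bigl(|\sigma'(z_*)|+C|z_a-z_*|+C|\tilde z_a-z_*|\bigr)|z_a-\tilde z_a| .
\]
By Lemma~\ref{lem:cov}, if $\ell_0$ is large and $\ell\ge\ell_0$, then w.o.p.\ the $L^4$ norms of $z_a-z_*$ and $\tilde z_a-z_*$ are smaller than any prescribed constant. Since $U-\tilde U$ is Gaussian and independent of $Z$,
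\[
\|\sigma(z)-\sigma(\tilde z)\|_2\le\tfrac12(1+\sqrt\mu)\,d_\ell+C|\Sigma_\ell-K_\ell|,\qquad
\|\sigma(z_1)-\sigma(\tilde z_1)\|_2\le C|\Sigma_\ell-K_\ell| .
\]
Apply Lemma~\ref{lem:bures}(b) to $\sigma(z)+b\one$ and $\sigma(\tilde z)+b\one$, with an independent bias $b$. We find that w.o.p.
\[
d_{\ell+1}\le\tfrac12(1+\sqrt\mu)\,d_\ell+C|\Sigma_\ell-K_\ell|+C\dd_B(\Sigma_{\ell+1},\cT\Sigma_\ell).
\]
Iterate from layer $\max(\ell_0,\ell-n)$. Lemmas~\ref{lem:cov} and~\ref{lem:step} give $\|d_\ell\|_2=O(n^{-1/2+\eps})$, and Lemma~\ref{lem:bures}(b) gives \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp} when $\mu>1$]
Let $a_k$ be the Hermite coefficients of $\sigma(\sqrt{q_*}\,\cdot)$. Then $f(\rho)=(c_b+\sum_ka_k^2\rho^k)/q_*$ is a probability generating function with mean $\mu>1$. Its iterates converge, uniformly on compact subsets of $(-1,1)$, to the extinction probability $\rho_*\in[0,1)$ of the associated branching process, and $0\le f'(\rho_*)<1$ \citep[Chapter~I]{an}.

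The correlation $\rho_\ell$ of a pair of inputs under $K_\ell$ satisfies $\rho_{\ell+1}=f(\rho_\ell)+o(1)$. It is bounded away from $-1$ by \eqref{eq:rho}. It is less than $1$ by separation and Lemma~\ref{lem:map}. Write $\tau_\ell,\tau'_\ell$ for the two standard deviations, and let $Z,Z_u$ be standard normal with correlation $u$. Cauchy--Schwarz gives $\tau_{\ell+1}\tau'_{\ell+1}\ge c_b+\E\sigma(\tau_\ell Z)\sigma(\tau'_\ell Z)$, and so
\[
\tau_{\ell+1}\tau'_{\ell+1}(1-\rho_{\ell+1})\ge\tau_\ell\tau'_\ell\int_{\rho_\ell}^1\E[\sigma'(\tau_\ell Z)\sigma'(\tau'_\ell Z_u)]\,du .
\]
Hence $1-\rho_{\ell+1}\ge(1+c)(1-\rho_\ell)$ when $\ell$ is large and $1-\rho_\ell\le c$. As $f<1$ on $(-1,1)$, it follows that $\limsup\rho_\ell<1$, and therefore $\rho_\ell\to\rho_*$.

Thus $K_\ell$ converges to the invertible matrix $K_\infty=q_*((1-\rho_*)I+\rho_*\one\one^\top)$. The Jacobian of $\cT$ at $K_\infty$ is triangular, with eigenvalues $V'(q_*)$ and $f'(\rho_*)$. So $\cT$ is a strict contraction near $K_\infty$ in some norm. It is Lipschitz on bounded subsets of $\cK$ by Lemma~\ref{lem:map}, and $\Sigma_{\ell+1}-\cT\Sigma_\ell\prec n^{-1/2}$ by Lemma~\ref{lem:one}. A union bound and induction give $\Sigma_\ell-K_\ell\prec n^{-1/2}$ for $\ell\le n^A$. Now \eqref{eq:goal} follows from Lemma~\ref{lem:bures}(a) for $\ell>\ell_0$, and from Lemma~\ref{lem:step} otherwise.
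\end{proof}

\subsection{The edge of chaos}

Let $\mu=1$, and let $g(D)$ be the value of $\Psi$ at $(q_*,q_*,D)$. Repeated Gaussian integration by parts shows that $g$ is smooth up to $D=0$, with $g(D)=D-\beta D^2+O(D^3)$. Here $\beta>0$, because $\sigma$ is not affine. So $\beta(D):=1/g(D)-1/D$ is Lipschitz near $0$, with $\beta(0)=\beta$. When $D_\ell$ is small and $D_{\ell+1}>0$, define $\theta_\ell$ by
\[
D_{\ell+1}=g(D_\ell)e^{\theta_\ell},
\]
and put $\Theta(k,m)=\sum_{k\le\ell<m}\theta_\ell$. Taking reciprocals and iterating,
\begin{equation}\label{eq:recip}
\frac1{D_m}=\frac{e^{-\Theta(k,m)}}{D_k}+\sum_{k\le\ell<m}e^{-\Theta(\ell,m)}\beta(D_\ell).
\end{equation}
Define $\bar\theta_\ell$ from $\bar D_\ell$ in the same way, and let $k_n=\lceil\log^3n\rceil$. The decay of $\bar D_\ell$ in the next lemma is known \citep{hdr}; we include it because its proof is the first step towards part (b).

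\begin{lemma}\label{lem:crit}
\begin{enumerate}
\item[(a)] As $\ell\to\infty$, $\bar\theta_\ell=O(e^{-c\ell})$ and $\beta\ell\bar D_\ell\to1$.
\item[(b)] Let $k_n\le k<m\le k+n$. On the event $D_k>0$ we have w.o.p.\ $D_m>0$, and
\[
\Theta(k,m)=\Gamma\,\frac{m-k}{\sqrt n}+O_\prec\Bigl(\sqrt{\frac{m-k}n}\Bigr).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write a pair of preactivations as $z=y-\sqrt Du/2$ and $z'=y+\sqrt Du/2$. If $(z,z')$ has covariance $(q,q',D)$ with $D>0$, then
\[
\E u^2=1,\qquad\E y^2=q_*+Q-D/4,\qquad\E yu=t,
\]
where $Q=(q+q')/2-q_*$ and $t=(q'-q)/(2\sqrt D)$. Membership in $\cK$ gives $t^2\le\E y^2-c_b$. Let $\G$ denote expectation when $(y,u)$ is centered Gaussian with this covariance. Set
\[
\Phi=\frac{\sigma(z')-\sigma(z)}{\sqrt D}=u\sigma'(y)+O(D),\qquad
\Xi=\frac{\sigma(z')+\sigma(z)}2=\sigma(y)+O(D).
\]
Here $O(D)$ denotes $D$ times a function of $(y,u)$ all of whose derivatives are polynomially bounded, uniformly for $D\le1$. Marking the next layer by $+$, we have
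\begin{equation}\label{eq:update}
R:=D_+/D=\avg\Phi^2,\qquad t_+=R^{-1/2}\avg\Phi\Xi .
\end{equation}
For the network, $\avg$ is the average over the $n$ rows. For the sequence $K_\ell$, it is $\G$.

\emph{Step 1: $t$ contracts.} Let $q,q'\to q_*$ and $D\to0$, and put $\lambda_*=V'(q_*)=\av{z\sigma\sigma'}/q_*$. Regressing $u$ on $y$, and using $\mu=1$, gives
\[
\G\Phi^2=1-\frac{t^2}{q_*}+\frac{t^2}{q_*^2}\av{z^2\sigma'^2}+o(1).
\]
Also
\[
\G\Phi\Xi=\frac{V(q')-V(q)}{2\sqrt D}=(\lambda_*+o(1))\,t .
\]
Since $\av{\sigma^2}\le q_*$, Cauchy--Schwarz gives $\lambda_*^2\le\av{z^2\sigma'^2}/q_*$. Therefore
\[
\G\Phi^2-(\G\Phi\Xi)^2/q_*\ge1-t^2/q_*-o(1),
\]
and $1-t^2/q_*\ge c_b/q_*-o(1)$. So $\omega=t(1-t^2/q_*)^{-1/2}$ is bounded, and when $\avg=\G$ it satisfies
\begin{equation}\label{eq:omega}
|\omega_+|=\frac{|\avg\Phi\Xi|}{\sqrt{\avg\Phi^2-(\avg\Phi\Xi)^2/q_*}}\le(\lambda+o(1))|\omega| .
\end{equation}

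\emph{Step 2: proof of (a).} The function $\G\Phi^2$ is smooth in $(Q,t)$ and even in $t$, and it equals $g(D)/D$ at $Q=t=0$. Hence
\begin{equation}\label{eq:P}
\G\Phi^2=\frac{g(D)}D+\gamma_0Q+O(t^2+Q^2+|Q|D),\qquad\gamma_0=\tfrac12\av{(\sigma'^2)''}.
\end{equation}
Along $K_\ell$ we have $0<\bar D_\ell\to0$, and $Q$ and $t$ decay exponentially by \eqref{eq:S} and \eqref{eq:omega}. So does $\bar\theta_\ell$, by \eqref{eq:P}. The deterministic version of \eqref{eq:recip} now gives $1/\bar D_\ell\sim\beta\ell$.

\emph{Step 3: an expansion for the network.} Put $\delta_\ell=n^{-1/2}+1/\ell$. For $\ell\ge\log^2n$, part (a) and Lemma~\ref{lem:cov} give
\[
|q_\ell-q_*|+|q'_\ell-q_*|\prec n^{-1/2},\qquad D_\ell\le C/\ell+O_\prec(n^{-1/2}).
\]
We work on the event $D_\ell>0$. Under $\E_\ell$ each row has
\[
y=b+\sum_jw_jm_j,\quad u=\sum_jw_jv_j,\qquad
m_j=\frac{h_{\ell,j}+h'_{\ell,j}}2,\quad v_j=\frac{h'_{\ell,j}-h_{\ell,j}}{\sqrt{D_\ell}}.
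\]
The function $y_0\mapsto\E\sigma'(y_0+b)^2$ is positive and continuous. Also $\E_\ell u^2=1$, $\E_\ell u^4\le C$, and $y$ has bounded variance w.o.p. It follows that w.o.p.\ $\E_\ell[u^2\sigma'(y)^2]\ge c$, and then $R_\ell=D_{\ell+1}/D_\ell\ge c/2$ by \eqref{eq:fluct}. In particular $D_{\ell+1}>0$. The coefficients in the next layer are
\begin{equation}\label{eq:coef}
m_{+,i}=\Xi_i/\sqrt n,\qquad v_{+,i}=\Phi_i/\sqrt{nR_\ell},
\end{equation}
where $i$ indexes the rows. Both are $O_\prec(n^{-1/2})$.

For $\ell\ge\log^2n+1$ and $f$ with polynomially bounded derivatives, we claim that
\begin{equation}\label{eq:edge}
\E_\ell f(y,u)=\G f+\frac\kappa6\sum_j\G\bigl[(m_j\partial_y+v_j\partial_u)^3f\bigr]+O_\prec(1/n).
\end{equation}
To see this, replace the $w_j$ by Gaussian variables one at a time. A Taylor expansion with third order remainder shows that every intermediate law, with or without its $j$th summand, integrates such a function to within $O_\prec(n^{-1/2})$ of $\G$. Expand one order further, and apply this observation to the third derivatives of $f$. This proves \eqref{eq:edge}.

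In particular $\avg f=\G f+O_\prec(n^{-1/2})$. So \eqref{eq:omega} holds for the network with an additional error $O_\prec(n^{-1/2})$. Iterating it over the preceding $\lceil\log^2n\rceil$ layers gives $t_\ell\prec n^{-1/2}$ for $\ell\ge k_n-1$.

\emph{Step 4: the drift.} Let $\ell\ge k_n$. By \eqref{eq:coef} and Step 3, applied at layer $\ell-1$,
\[
\sqrt n\sum_jm_j^{3-i}v_j^i=\av{\sigma^{3-i}\sigma'^{\,i}}\,\E Z^i+O_\prec(\delta_\ell),\qquad i=0,1,2,3 .
\]
Insert this in \eqref{eq:edge}, first with $f=(\sigma(z)^2+\sigma(z')^2)/2=\sigma(y)^2+O(D)$, and then with $f=\Phi^2=u^2\sigma'(y)^2+O(D)$. Using \eqref{eq:P}, we obtain
\begin{align}
Q_{\ell+1}&=\lambda_*Q_\ell+\gamma_1n^{-1/2}+\xi_{\ell+1}+O_\prec(n^{-1/2}\delta_\ell),\label{eq:Q}\\
R_\ell&=g(D_\ell)/D_\ell+\gamma_0Q_\ell+\gamma_2n^{-1/2}+\xi'_{\ell+1}+O_\prec(n^{-1/2}\delta_\ell).\label{eq:R}
\end{align}
Here $\xi_{\ell+1}=Q_{\ell+1}-\E_\ell Q_{\ell+1}$ and $\xi'_{\ell+1}=R_\ell-\E_\ell R_\ell$, with $\xi'_{\ell+1}=0$ if $D_\ell=0$, and
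\[
\gamma_1=\frac\kappa6\av{\sigma^3}\av{(\sigma^2)'''},\qquad
\gamma_2=\frac\kappa6\av{\sigma^3}\av{(\sigma'^2)'''}+\kappa\av{\sigma\sigma'^2}\av{(\sigma'^2)'} .
\]
Divide \eqref{eq:R} by $g(D_\ell)/D_\ell=1+O(D_\ell)$ and take logarithms:
\[
\theta_\ell=\gamma_0Q_\ell+\gamma_2n^{-1/2}+\xi'_{\ell+1}+O_\prec(n^{-1/2}\delta_\ell).
\]

Now sum over $k\le\ell<m$, and write $E=\sqrt{(m-k)/n}$. The martingale differences $\xi,\xi'$ have $L^r$ norms $O(n^{-1/2})$ for every $r$ by \eqref{eq:fluct}, so their sums are $O_\prec(E)$ by Burkholder's inequality. Since $m-k\le n$, we also have $n^{-1/2}\sum\delta_\ell\prec E$. Summing \eqref{eq:Q} gives
\[
(1-\lambda_*)\sum_{k\le\ell<m}Q_\ell=\gamma_1(m-k)n^{-1/2}+O_\prec(E).
\]
Part (b) follows, because $\gamma_2+\gamma_0\gamma_1/(1-\lambda_*)=\Gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp} when $\mu=1$]
Let $m=L-1$. For $A\in\cK$, let $D^{aa'}$ be the coordinate $D$ of the pair $x_a,x_{a'}$, with $D^{aa}=0$. For $a,a'\ge2$,
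\begin{equation}\label{eq:schur}
(SA)_{aa'}=\frac{D^{1a}+D^{1a'}-D^{aa'}}2-\frac{(A_{1a}-A_{11})(A_{1a'}-A_{11})}{A_{11}} .
\end{equation}
Lemma~\ref{lem:crit}(a) gives $K_m=q_*\one\one^\top+O(1/m)$, and hence $2\beta m\,SK_m\to I+\one\one^\top$. By Lemma~\ref{lem:cov},
\begin{equation}\label{eq:init}
D_{k_n}/\bar D_{k_n}=1+O_\prec(n^{-1/2}),\qquad
\beta(D_\ell)/\beta(\bar D_\ell)=1+O_\prec(n^{-1/2})\quad(\ell\ge k_n).
\end{equation}

\emph{The case $\Gamma=0$.} Put $N=n^{1-\eps}$. If $k_n<m\le N$, use \eqref{eq:recip} with $k=k_n$. By \eqref{eq:init} and Lemma~\ref{lem:crit}, each term is $1+O_\prec(\sqrt{m/n})$ times its deterministic counterpart. All terms are positive, so
\[
D_m-\bar D_m\prec\bar D_m\sqrt{m/n}\le C(mn)^{-1/2}.
\]
For $m\le k_n$ the same bound follows from Lemma~\ref{lem:cov}. Then \eqref{eq:schur} and Lemma~\ref{lem:cov} give $S\Sigma_m-SK_m\prec(mn)^{-1/2}$. For $m>\ell_0$ we have $SK_m\succeq cI/m$, so Lemma~\ref{lem:bures}(a) gives $\dd_B(S\Sigma_m,SK_m)\prec n^{-1/2}$.

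If $m>N$, take $k=m-\lceil N/2\rceil$. Either $D_k=0$ and so $D_m=0$, or \eqref{eq:recip} gives $D_m\le C/N$ w.o.p. Both $S\Sigma_m$ and $SK_m$ then have trace $O(1/N)$, and $\dd_B(S\Sigma_m,SK_m)\le CN^{-1/2}$.

In both ranges Lemmas~\ref{lem:bures}(b) and~\ref{lem:cov} give \eqref{eq:goal}. Lemma~\ref{lem:step} covers $m\le\ell_0$.

\emph{The case $\Gamma\ne0$.} Let $m/\sqrt n\to\alpha$, and use \eqref{eq:recip} with $k=k_n$. The first term is $O(k_n)$ w.o.p., and by Lemma~\ref{lem:crit}(b) the rest is asymptotically a Riemann sum. So w.o.p., for every pair of inputs,
\[
\frac1{\sqrt nD_m}=\beta\int_0^\alpha e^{-\Gamma u}\,du+o(1).
\]
Thus $\sqrt nD_m=y_1+o(1)$ and $\sqrt n\bar D_m=y_0+o(1)$, where
\[
y_1=\frac{\Gamma}{\beta(1-e^{-\Gamma\alpha})},\qquad y_0=\frac1{\beta\alpha}.
\]
Let $P$ be the projection orthogonal to $\one$ in $\R^s$, and let $K(y)=q_*\one\one^\top+\frac y2n^{-1/2}P$. For this matrix $D^{aa'}=yn^{-1/2}$ whenever $a\ne a'$. Both $\Sigma_m$ and $K(y_1)$ are within $O_\prec(n^{-1/2})$ of $q_*\one\one^\top$. By \eqref{eq:schur}, their Schur complements are both $n^{-1/2}(\frac{y_1}2(I+\one\one^\top)+o(1))$. Lemma~\ref{lem:bures} therefore gives $\dd_B(\Sigma_m,K(y_1))=o(n^{-1/4})$ w.o.p. Likewise $\dd_B(K_m,K(y_0))=o(n^{-1/4})$.

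Let $G_y$ have $n_L$ independent $\cN(0,K(y))$ rows. The argument for \eqref{eq:reduce} shows that $F^{(L)}(\chi)$ and $G^{(L)}(\chi)$ are within $o(n^{-1/4})$ in $\dd_2$ of $G_{y_1}$ and $G_{y_0}$, respectively. Finally,
\[
\dd_1(G_{y_1},G_{y_0})=n^{-1/4}\,\bigl|\sqrt{y_1/2}-\sqrt{y_0/2}\bigr|\;\E|\mathbf Z| .
\]
The upper bound comes from rescaling the component orthogonal to $\one$. The lower bound comes from the $1$-Lipschitz test function $X\mapsto|XP|$. This proves the stated limit, and Theorem~\ref{thm:main} gives the matching upper bound for the supremum over $L$.
\end{proof}

\subsection{ReLU networks without biases}\label{sec:relu}

\begin{proof}[Proof of Proposition~\ref{prop:relu}]
Let $v_\ell=h_\ell/|h_\ell|$ and $X=\sum_jw_jv_{\ell,j}$. By homogeneity, $R_\ell=|h_{\ell+1}|^2/|h_\ell|^2$ is conditionally an average of $n$ independent copies of $\sigma(X)^2$. Since $X$ has mean $0$, variance $1$ and bounded fourth moment, $\E_\ell\sigma(X)^2\ge c$. Hence w.o.p.\ all $R_\ell\ge c/2$, and $v_{\ell,j}\prec n^{-1/2}$ for $\ell\ge1$. Lemma~\ref{lem:clt} then gives $\dd_2(X,Z)\prec n^{-1/2}$ conditionally. As $\E\sigma(Z)^2=1$ and $\E\sigma(Z)^3=4/\sqrt\pi$, it follows that for $\ell\ge2$,
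\[
p:=\sum_jv_{\ell,j}^3=\frac4{\sqrt{\pi n}}+O_\prec(1/n).
\]

We have $\sigma(z)^2=z^2+z|z|$ and $z|z|=\frac4\pi\int_0^\infty(tz-\sin tz)\,t^{-3}dt$. For $0<t\le n^{1/3}$, expanding the logarithm of the characteristic function gives, uniformly in $t$,
\[
\E_\ell\sin tX=-\frac{\kappa p\,t^3}6e^{-t^2/2}+O_\prec\bigl(n^{-1}(t^4+t^6)e^{-t^2/4}\bigr).
\]
The range $t>n^{1/3}$ contributes $O(n^{-2/3})$ to $\int_0^\infty t^{-3}\,\E_\ell\sin tX\,dt$. Since $\E_\ell X=0$, we get
\[
\E_\ell R_\ell=1+\frac{4\sqrt2\,\kappa}{3\pi\sqrt n}+O_\prec(n^{-2/3}),\qquad\ell\ge2 .
\]
For $\ell\ge1$ we have $R_\ell-1\prec n^{-1/2}$, so $\log R_\ell=R_\ell-1+O_\prec(1/n)$. The martingale $\sum_\ell(R_\ell-\E_\ell R_\ell)$ has variance $O(L/n)=o(1)$, and $|h_1|^2\to K_1$ in probability. Thus $|h_{L-1}|^2$ converges in probability to the stated variance. The result follows from the conditional normal approximation of $X$ at layer $L-1$.
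\end{proof}

\subsection{A central limit theorem for degenerate covariances}

The last lemma uses the exchangeable pair method of \citet{bonis}, in the symmetrized form of \citet{fk}. We keep track of the covariance so that no eigenvalue appears. See \citet{fsww} for related fourth moment bounds.

\begin{lemma}\label{lem:clt}
Let $w_j$ be finitely many independent variables with mean $0$ and variance $1$, and let $\bh_j\in\R^s$. Put $X=\sum_jw_j\bh_j$, $\Sigma=\sum_j\bh_j\bh_j^\top$ and $\nu_j=\bh_j^\top\Sigma^{+}\bh_j$, where $\Sigma^+$ is the pseudoinverse. Let $J$ be the set of $j$ for which $w_j$ is not Gaussian. Then
\[
\dd_2\bigl(X,\cN(0,\Sigma)\bigr)^2\le Cs\sum_{j\in J}|\bh_j|^2\nu_j\le Cs^2\max_{j\in J}|\bh_j|^2,
\]
where $C$ depends only on $\max_j\E w_j^4$.
\end{lemma}

\begin{proof}
The second inequality follows from $\sum_j\nu_j\le s$. For the first, restrict to the range of $\Sigma$ and discard zero vectors. Let $N\sim\cN(0,\Sigma)$ be independent of $X$, and put $X_\vartheta=X\cos\vartheta+N\sin\vartheta$. The laws of $X_\vartheta$ solve the continuity equation with velocity $\E[\partial_\vartheta X_\vartheta\mid X_\vartheta]$. The $\dd_2$-speed of such a curve is at most the $L^2$ norm of the velocity \citep[Theorem~8.3.1]{ags}. Thus
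\begin{equation}\label{eq:speed}
\dd_2(X,N)\le\int_0^{\pi/2}\sin\vartheta\,\bigl\|\E[X-N\cot\vartheta\mid X_\vartheta]\bigr\|_2\,d\vartheta .
\end{equation}
Let $Z_j=\nu_j^{-1/2}\bh_j^\top\Sigma^{-1}N$, which is standard normal, and let $r_j=\sqrt{\nu_j}\cot\vartheta$. Then
\[
X-N\cot\vartheta=\sum_j\bh_j(w_j-r_jZ_j).
\]
For $j\notin J$, Gaussian integration by parts gives $\E[w_j-r_jZ_j\mid X_\vartheta]=0$.

For $j\in J$, take independent copies $w_j'$, and set
\[
\Delta_j=w_j'-w_j,\qquad I_j=\mathbb I[r_j|\Delta_j|\le1],\qquad
\mathcal E_j=\exp(r_j\Delta_jZ_j-r_j^2\Delta_j^2/2).
\]
Weighting by $\mathcal E_j$ shifts $N$ by $\Delta_j\bh_j\cot\vartheta$, which has the same effect on $X_\vartheta$ as exchanging $w_j$ and $w_j'$. That exchange changes the sign of $\Delta_jI_j$. Hence $\E[\Delta_jI_j(1+\mathcal E_j)\mid X_\vartheta]=0$. Since also $\E[w_j'\mid X_\vartheta]=0$, we may replace $w_j-r_jZ_j$ in \eqref{eq:speed} by
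\[
\xi_j=-\Delta_j(1-I_j)+\tfrac12\Delta_jI_j(\mathcal E_j-1)-r_jZ_j .
\]
The fourth moment bound gives $\|\xi_j\|_2\le Cr_j$. Expand $\mathcal E_j$ in the Hermite polynomials $H_k$, which satisfy $\|H_k(Z)\|_2=\sqrt{k!}$. As $\Delta_j$ is symmetric with variance $2$,
\[
\E[\xi_j\mid N]=-\frac{r_j}2\E[\Delta_j^2(1-I_j)]Z_j+\frac12\sum_{k\ge3\text{ odd}}\frac{r_j^k\,\E[\Delta_j^{k+1}I_j]}{k!}H_k(Z_j).
\]
This has $L^2$ norm at most $C\min(r_j,r_j^3)$. The $\xi_j$ are independent given $N$, so
\[
\Bigl\|\sum_{j\in J}\bh_j\xi_j\Bigr\|_2\le C\Bigl(\sum_{j\in J}|\bh_j|^2r_j^2\Bigr)^{1/2}+C\sum_{j\in J}|\bh_j|\min(r_j,r_j^3).
\]
Finally, $\int_0^{\pi/2}\sin\vartheta\cot\vartheta\,d\vartheta=1$, and
\[
\int_0^{\pi/2}\sin\vartheta\,\min(r_j,r_j^3)\,d\vartheta\le\int_0^\infty\min\bigl(\nu_j^{1/2},\nu_j^{3/2}\vartheta^{-2}\bigr)d\vartheta=2\nu_j .
\]
Substitute in \eqref{eq:speed}, and use $\sum_{j\in J}|\bh_j|\nu_j\le(s\sum_{j\in J}|\bh_j|^2\nu_j)^{1/2}$.
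\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Ambrosio et~al.(2008)]{ags}
L.~Ambrosio, N.~Gigli, and G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, second edition, 2008.

\bibitem[Athreya and Ney(1972)]{an}
K.~B. Athreya and P.~E. Ney. \emph{Branching Processes}. Springer, 1972.

\bibitem[Balasubramanian and Ross(2025)]{br}
K.~Balasubramanian and N.~Ross. Finite-dimensional Gaussian approximation for deep neural networks: Universality in random weights. arXiv preprint, 2025.

\bibitem[Basteri and Trevisan(2024)]{bt}
A.~Basteri and D.~Trevisan. Quantitative Gaussian approximation of randomly initialized deep neural networks. \emph{Machine Learning}, 113:6373--6393, 2024.

\bibitem[Bonis(2020)]{bonis}
T.~Bonis. Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. \emph{Probab. Theory Related Fields}, 178, 2020.

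\bibitem[Caesar(2026)]{caesar}
A.~Caesar. Finite-width shift of the edge of chaos in deep neural networks. arXiv:2611.06582, 2026.

\bibitem[Celli(2026)]{celli}
L.~Celli. Wide neural networks with general weights: convergence rate and explicit dependence on the hyper-parameters. arXiv:2601.21539, 2026.

\bibitem[Celli and Peccati(2025)]{cp}
L.~Celli and G.~Peccati. Entropic bounds for conditionally Gaussian vectors and applications to neural networks. arXiv:2504.08335, 2025.

\bibitem[Fang and Koike(2023)]{fk}
X.~Fang and Y.~Koike. From $p$-Wasserstein bounds to moderate deviations. \emph{Electron. J. Probab.}, 28, 2023.

\bibitem[Fang et~al.(2026)]{fsww}
X.~Fang, Z.-Y. Su, J.~Wang, and X.~Wang. Sharp fourth-moment Wasserstein CLT bounds. arXiv:2610.35354, 2026.

\bibitem[Favaro et~al.(2025)]{favaro}
S.~Favaro, B.~Hanin, D.~Marinucci, I.~Nourdin, and G.~Peccati. Quantitative CLTs in deep neural networks. \emph{Probab. Theory Related Fields}, 191:933--977, 2025.

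\bibitem[Giovagnini et~al.(2026)]{gkr}
F.~Giovagnini, S.~Kotitsas, and M.~Romito. Universality in deep neural networks: An approach via the Lindeberg exchange principle. arXiv:2605.02771, 2026.

\bibitem[Hanin(2023)]{hanin23}
B.~Hanin. Random neural networks in the infinite width limit as Gaussian processes. \emph{Ann. Appl. Probab.}, 33:4798--4819, 2023.

\bibitem[Hanin(2024)]{hanin24}
B.~Hanin. Random fully connected neural networks as perturbatively solvable hierarchies. \emph{J. Mach. Learn. Res.}, 25, 2024.

\bibitem[Hanin and Nica(2020)]{hn}
B.~Hanin and M.~Nica. Products of many large random matrices and gradients in deep neural networks. \emph{Comm. Math. Phys.}, 376:287--322, 2020.

\bibitem[Hayou et~al.(2019)]{hdr}
S.~Hayou, A.~Doucet, and J.~Rousseau. On the impact of the activation function on deep neural networks training. In \emph{ICML}, 2019.

\bibitem[Hayou and Yang(2023)]{hy}
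S.~Hayou and G.~Yang. Width and depth limits commute in residual networks. In \emph{ICML}, 2023.

\bibitem[Joudaki et~al.(2023)]{jdb}
A.~Joudaki, H.~Daneshmand, and F.~Bach. On bridging the gap between mean field and finite width deep random multilayer perceptron with batch normalization. In \emph{ICML}, 2023.

\bibitem[Lee et~al.(2018)]{lee}
J.~Lee, Y.~Bahri, R.~Novak, S.~Schoenholz, J.~Pennington, and J.~Sohl-Dickstein. Deep neural networks as Gaussian processes. In \emph{ICLR}, 2018.

\bibitem[Li et~al.(2022)]{lnr}
M.~Li, M.~Nica, and D.~M. Roy. The neural covariance SDE: Shaped infinite depth-and-width networks at initialization. In \emph{NeurIPS}, 2022.

\bibitem[Matthews et~al.(2018)]{matthews}
A.~G. de~G. Matthews, J.~Hron, M.~Rowland, R.~E. Turner, and Z.~Ghahramani. Gaussian process behaviour in wide deep neural networks. In \emph{ICLR}, 2018.

\bibitem[Neal(1996)]{neal}
R.~M. Neal. \emph{Bayesian Learning for Neural Networks}. Springer, 1996.

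\bibitem[Poole et~al.(2016)]{poole}
B.~Poole, S.~Lahiri, M.~Raghu, J.~Sohl-Dickstein, and S.~Ganguli. Exponential expressivity in deep neural networks through transient chaos. In \emph{NeurIPS}, 2016.

\bibitem[Powers and St{\o}rmer(1970)]{ps}
R.~T. Powers and E.~St{\o}rmer. Free states of the canonical anticommutation relations. \emph{Comm. Math. Phys.}, 16:1--33, 1970.

\bibitem[Schoenholz et~al.(2017)]{schoenholz}
S.~Schoenholz, J.~Gilmer, S.~Ganguli, and J.~Sohl-Dickstein. Deep information propagation. In \emph{ICLR}, 2017.

\bibitem[Trevisan(2023)]{trevisan}
D.~Trevisan. Wide deep neural networks with Gaussian weights are very close to Gaussian processes. arXiv:2312.11737, 2023.

\end{thebibliography}
\end{document}
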